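# Approximating the Best-Fit Tree Under Lower Bounds and Relative Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fitting of an $n\times n$ distance matrix by a tree when every output distance must respect an arbitrary prescribed lower bound. For each $1\le p<\infty$ we give a deterministic factor $O((\log\log n)^{1/p})$ approximation under the $L_p$ norm, both for ultrametrics and for additive trees. This includes the non-contracting problem. For ultrametrics in this setting, Harb, Kannan and McGregor obtained $O(\min\{n^{1/p},(k\log n)^{1/p}\})$, where $k$ counts the distinct input distances. The method of Ailon and Charikar gives $O((\log n\log\log n)^{1/p})$.

For the total stretch objective $L_{\text{relative}}$ we find an ultrametric within a factor $O(\log^{1/4}n)$ of the optimum. The earlier factors were $O(\log^2 n)$ and $O(\log n)$. Under the Unique Games Conjecture, no constant factor is possible for this objective.

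## 1 Introduction

Distance-based phylogeny starts from estimates $M[u,v]$ of the evolutionary distance between species $u$ and $v$, and looks for a weighted tree $T$ whose path lengths explain them. Noisy estimates fit no tree exactly, so one minimizes a measure of the discrepancy. The usual measures are the $L_p$ norms of the additive errors and the sum of the multiplicative errors.

Some information about distances is one-sided. A comparison of two sequences can miss mutations, for example, which suggests requiring $T[u,v]\ge M[u,v]$. Harb, Kannan and McGregor [1] allow any matrix $\Lambda$ of such lower bounds. Their main theorem has two parts: a factor $O((k\log n)^{1/p})$ under $L_p$, and a factor $O(\log^2 n)$ under $L_{\text{relative}}$. We improve both.

### 1.1 Our Results

We show the following:

- For arbitrary $\Lambda$, an ultrametric $T\ge\Lambda$ can be found whose $L_p$-error is within a factor $O((\log\log n)^{1/p})$ of the best such ultrametric (Theorem 2). The same factor holds for additive trees $T\ge\Lambda$ (Theorem 5).
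- An ultrametric can be found whose $L_{\text{relative}}$-error is within a factor $O(\log^{1/4}n)$ of the optimum (Theorem 3). This result concerns the problem without lower bounds. Under the Unique Games Conjecture, every constant factor is NP-hard (Theorem 4).

### 1.2 Related Work

Ma *et al.* [2] gave a factor $O(n^{1/p})$ for non-contracting ultrametrics, that is, for $\Lambda=M$. Ailon and Charikar [3] obtained $O((\log n\log\log n)^{1/p})$ under $L_p$. Their rounding separates every pair that the linear program separates fully, so it accommodates lower bounds. We know of no better guarantee for general $\Lambda$, even when $p=1$.

Without lower bounds, Cohen-Addad *et al.* [4] achieved a constant factor under $L_1$, and An *et al.* [5] reduced the constant. These results extend to additive trees by the reduction of Agarwala *et al.* [6]. That reduction needs only lower bounds which themselves form an ultrametric, and such bounds can be imposed by an entrywise maximum. A general $\Lambda$ has no least ultrametric above it.

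Di Summa *et al.* [7] gave a factor $O(\log n)$ for total multiplicative distortion. For total additive distortion they gave $O(1+1/(\rho-1))$, where $\rho>1$ is the least ratio between distinct input distances. If $M$ is a metric, a constant factor under $L_{\text{relative}}$ follows from Abraham *et al.* [8].

Several of our tools are borrowed. Algorithm 1 merges clusters by their cores, as in [4], and tests the growth of balls, as in region growing [9]. The arguments with maximal clusters follow the stopping-time method of John and Nirenberg [10]. Algorithm 2 uses a form of heavy-path decomposition, and it samples and repairs in the manner of quasi-uniform sampling [11, 12]. Algorithm 3 is a recursive sparsest cut algorithm, a scheme that Dasgupta [13] used for another objective and that Charikar and Chatziafratis [14] analyzed level by level.

## 2 Preliminaries

Matrices are symmetric, are indexed by $[n]$ with $n\ge2$, and have zero diagonal. Formulas and inequalities for matrices refer to their off-diagonal entries. Sums and counts run over ordered pairs of distinct points. The entries of $M$ are positive integers and need not satisfy the triangle inequality. Those of $\Lambda$ are non-negative integers.

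An *ultrametric* is a non-negative matrix with $T[u,v]\le\max\{T[u,w],T[w,v]\}$. The entrywise maximum of two ultrametrics is an ultrametric. For $t\ge0$, the relation $T[u,v]\le t$ is an equivalence, and we call its classes the *$t$-classes* of $T$.

An *additive* metric is the path metric of a tree with non-negative edge lengths. Equivalently, it satisfies the four-point condition
$$T[u,v]+T[w,x]\le\max\{T[u,w]+T[v,x],\ T[u,x]+T[v,w]\}.$$
Zero distances can be excluded through $\Lambda$.

Write $x_+=\max\{x,0\}$ and $\|X\|_p=(\sum_e|X_e|^p)^{1/p}$. Our objectives are
$$\|T,M\|_p=\|T-M\|_p,\qquad \|T,M\|_{\text{relative}}=\sum_e\max\Big\{\frac{T_e}{M_e},\frac{M_e}{T_e}\Big\}.$$
Running times are for fixed $p$, but the constants in the approximation factors do not depend on $p$. For non-integer $p$, the coefficients of our linear programs can be replaced by rationals within a factor two. This affects only the constants.

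**Relationship to Sparsest Cut.** Given a non-negative capacity and demand on each pair, the *sparsity* of a cut is the capacity crossing it divided by the demand crossing it. Under $L_{\text{relative}}$, the number $1/M_e$ will act as a capacity and $M_e$ as a demand. Section 3.3 calls the following algorithm of Chang, Naor and Ren.

**Theorem 1 ([15]).** *For general capacities and demands on $n$ points, a cut whose sparsity is within a factor $O(\sqrt{\log n})$ of the minimum can be found in randomized polynomial time, with high probability.*

## 3 Main Results

Under $L_p$ we work in two stages. Algorithm 1 ignores $\Lambda$ and builds a guide tree. Algorithm 2 raises distances in the guide tree until $\Lambda$ is met. Algorithm 3 treats $L_{\text{relative}}$ and is independent of the other two. The following lemma reduces comparisons of $L_p$ norms to counting.

**Lemma 1.** *Let $(a_i,b_i)$ and $(a'_j,b'_j)$ be finite families of pairs of non-negative reals. Suppose that for all $0\le t\le s$,*
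$$\#\{i:a_i\le t,\ b_i>s\}\le\alpha\,\#\{j:a'_j\le t,\ b'_j>s\}.$$
*Then $\sum_i(b_i-a_i)_+^p\le\alpha\sum_j(b'_j-a'_j)_+^p$.*

*Proof.* For $p=1$, put $s=t$ and integrate over $t$. For $p>1$, use the identity $(b-a)_+^p=p(p-1)\iint_{a\le t<s<b}(s-t)^{p-2}\,ds\,dt$. ∎

### 3.1 Algorithm 1

The guide tree must be within a constant factor of the unconstrained optimum, whose error we call $\mathrm{opt}$ in this subsection. For $p=1$ one could take it from [4]. We need it for every $p$, so we give a complete construction.

If $M$ is an ultrametric, we return it. Otherwise $\mathrm{opt}\ge1/2$ by integrality. We multiply $M$ by $n^2$, and so may assume $\mathrm{opt}\ge n^2/2$. Put
$$\gamma=\lceil6\cdot16^p\rceil,\quad\eta=1/\gamma,\quad R=4\gamma+1,\quad D=12\gamma+2,\quad r=2D+1.$$
Both $\gamma^{1/p}$ and $r^{1/p}$ are bounded by an absolute constant.

We first minimize $\sum_ez_e$ over matrices $z\ge0$ subject to
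$$\sum_{f\in\pi}\frac{z_e+z_f}{(M_e-M_f)^p}\ge1.\tag{1}$$
There is one constraint for each pair $e$ and each path $\pi$ between its ends whose edges all have $M_f<M_e$. Shortest path computations give a separation oracle.

Let $\varepsilon_e=\lfloor(2rz_e)^{1/p}\rfloor$ and $H=M+\varepsilon$. Let $G_t$ be the graph of the pairs with $H_e\le t$. A set $A$ is *compact at time $t$* if some point of $[n]$ is equal or adjacent in $G_t$ to at least $(1-\eta)|A|$ points of $A$. These points of $A$, for the first such center, form the *core* of $A$ at time $t$. A compact set stays compact at later times.

The algorithm maintains a partition into clusters and works in rounds. In round $t$ it uses these definitions:

- The graph $\Gamma_t$ has the compact clusters as vertices. Two are adjacent if $G_t$ has an edge between their cores.
- The number $\mathrm{vol}_j(A)$ is the total size of the clusters within distance $j$ of $A$ in $\Gamma_t$. A compact cluster $A$ is *tight* if $\mathrm{vol}_R(A)\le\gamma\,\mathrm{vol}_1(A)$.
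- Keep the edges of $\Gamma_t$ that have a tight endpoint. The components with two or more clusters are the *groups*.

Let $\nu(t)$ be the largest power of two dividing $t$. The algorithm is given in Fig. 1.

> **Algorithm** *Synchronized-Merging*$(M)$
> 1. Solve (1) and compute $H$. Make each point a cluster.
> 2. **for** $t=1,2,\ldots$, until one cluster remains:
> 3. &emsp; Compute the groups of round $t$.
> 4. &emsp; **for** each group whose union is compact at time $t+\nu(t)$:
> 5. &emsp;&emsp; Merge its clusters, and set $T_0[u,v]\leftarrow t$ for each newly joined pair.

**Fig. 1.** Algorithm 1

**Lemma 2.** *Algorithm 1 can be run in polynomial time. It returns an ultrametric $T_0$ with positive distances and $\|T_0,M\|_p=O(\mathrm{opt})$.*

*Proof.* Let $L[u,v]$ be the least $t$ for which $u$ and $v$ are within distance $r$ in $G_t$. We show that $L$ and $H$ are close to $M$, and that $T_0$ lies nearly between them.

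*Claim 1:* $M-\varepsilon\le L\le H$, and $\|\varepsilon\|_p\le2r^{1/p}\,\mathrm{opt}$.

Let $U$ be an optimal ultrametric. Every path between the ends of $e$ has an edge $f$ with $U_f\ge U_e$, and then $M_e-M_f\le|U_e-M_e|+|U_f-M_f|$. So $z_e=2^{p-1}|U_e-M_e|^p$ is feasible, which gives the bound on $\varepsilon$.

Now take a path of at most $r$ edges between the ends of $e$. Either it has an edge $f$ with $M_f\ge M_e$, or (1) yields an edge $f$ with $2r\max\{z_e,z_f\}\ge(M_e-M_f)^p$. In both cases $H_f\ge M_e-\varepsilon_e$, since $M$ is integral. Hence $L\ge M-\varepsilon$. The inequality $L\le H$ is immediate.

The *body* of a group, and of its union $Z$, is the union of the cores of its clusters in that round. It has at least $(1-\eta)|Z|$ points. A singleton is its own body.

*Claim 2:* Any two points in the body of a group of round $t$ are within distance $D$ in $G_t$.

Core points of clusters at distance $j$ in $\Gamma_t$ are within distance $3j+2$ in $G_t$. It thus suffices to show that the group has diameter at most $4\gamma$ in the graph of kept edges.

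Otherwise, take a shortest path $A_0,\ldots,A_{4\gamma+1}$ in that graph. Choose a tight $B_i\in\{A_{4i},A_{4i+1}\}$ for $0\le i\le\gamma$. All edges at $B_i$ are kept, so the closed neighborhoods of the $B_i$ in $\Gamma_t$ are disjoint. Taking the path to start at $A_0$, all of these neighborhoods lie within distance $R+1$ of any $B_i$, and all but the two end ones lie within distance $R$.

Let $B_i$ minimize $\mathrm{vol}_1$. At most one of the $B_j$ is at distance $R$ from $B_i$ along the path, and the others are closer. So $\mathrm{vol}_R(B_i)$ counts at least $\gamma$ whole neighborhoods and also the remaining cluster $B_j$. This gives $\mathrm{vol}_R(B_i)>\gamma\,\mathrm{vol}_1(B_i)$, contradicting tightness.

*Claim 3:* Let $Z$ be a singleton, or the union of a group of some round at most $t$. For $S\subseteq Z$, let $S^+$ consist of the points of $Z$ within distance $2D$ of $S$ in $G_t$.

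- (a) If $S$ misses the body of $Z$, then $|S|\le2\eta|S^+|$.
- (b) If $S$ meets the body of $Z$, then $|S^+|\ge(1-\eta/2)|Z|$.

We prove (a) in the stronger form with $D$ in place of $2D$. Consider all clusters from which $Z$ was built, down to the singletons, and take the maximal ones whose bodies meet $S$. They are disjoint and cover $S$. Each such cluster $B$ belonged to a group whose body misses $S$ and contains a core of $B$. So $|S\cap B|\le\eta|B|$. By Claim 2, at least $(1-\eta)|B|$ points of $B$ are within distance $D$ of $S$. Summing over $B$ gives (a).

For (b), let $Y$ be the set of points of $Z$ at distance more than $D$ from the body. The $D$-neighborhood of $Y$ in $Z$ misses the body, so it has at most $\eta|Z|$ points. The stronger form of (a) gives $|Y|\le2\eta^2|Z|\le\eta|Z|/2$. By Claim 2, $Z\setminus Y\subseteq S^+$.

*Claim 4:* $\|(L-T_0)_+\|_p\le\|H-L\|_p$.

Fix $0\le t\le s$ and a $t$-class $Z$ of $T_0$. Let $N$ count the pairs in $Z$ with $H_e>s$. For $v\in Z$ put $S_v=\{u\in Z:L[u,v]>s\}$. Since $r=2D+1$, every $u\in S_v^+$ has $H[u,v]>s$.

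Let $X$ be the set of $v$ for which $S_v$ meets the body. By Claim 2, $X$ misses the body, so $|X|\le\eta|Z|$. By Claim 3(b), $N\ge|X||Z|/2$. Hence $|X|^2\le2\eta N$. By Claim 3(a) and symmetry, at most $4\eta N$ pairs in $Z$ have $L_e>s$ and an end outside $X$.

So $Z$ contains at most $6\eta N$ pairs with $L_e>s$. Summing over $Z$ and applying Lemma 1,
$$\|(L-T_0)_+\|_p\le(6\eta)^{1/p}\|(H-T_0)_+\|_p\le\tfrac12\big(\|(L-T_0)_+\|_p+\|H-L\|_p\big),$$
which proves the claim.

We turn to pairs that are joined late. For a power of two $\delta\ge1$ and a multiple $\tau$ of $\delta$, define the sets of pairs
$$\begin{aligned}\mathcal P_\tau&=\{H\le\tau-\delta,\ T_0>\tau+\delta\},\\ \mathcal Q_\tau&=\{L\le\tau,\ T_0>\tau+\delta\},\\ \mathcal B_\tau&=\{L\le\tau,\ H>\tau+\delta\}.\end{aligned}$$

*Claim 5:* For $\tau>0$, $\ |\mathcal P_\tau|\le12\eta|\mathcal Q_\tau|+4\gamma(|\mathcal B_{\tau-\delta}|+|\mathcal B_\tau|)$.

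Consider the clusters at the start of round $\tau$. The value of $T_0$ is constant between any two of them, and every pair in $\mathcal P_\tau$ has its ends in different clusters. There are three kinds of pairs.

*(i) Some end lies in no core.* Fix a cluster $A$ and a point $v$ at $T_0$-distance more than $\tau+\delta$ from $A$. Let $S$ be the set of $u\in A$ that lie in no core and have $(u,v)\in\mathcal P_\tau$.

Suppose $A$ is compact. Then $|S|\le\eta|A|$, so either part of Claim 3, at time $\tau$, gives $|S|\le2\eta|S^+|$. Moreover $S^+\times\{v\}\subseteq\mathcal Q_\tau$.

Suppose $A$ is not compact. Then it was formed by round $\tau-\delta$, because $\tau-\delta<t<\tau$ implies $t+\nu(t)\le\tau$. Apply Claim 3 at time $\tau-\delta$, noting that every $u\in S^+$ has $L[u,v]\le\tau-\delta$. In case (a) we obtain the same bound as before. In case (b), we use that fewer than $(1-\eta)|A|$ points $u\in A$ have $H[u,v]\le\tau$. It follows that $A\times\{v\}$ contains at least $\eta|A|/2\ge|S|/(2\gamma)$ pairs of $\mathcal B_{\tau-\delta}$.

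Sum over $A$ and $v$, and double to account for the other end. There are at most $4\eta|\mathcal Q_\tau|+4\gamma|\mathcal B_{\tau-\delta}|$ pairs of this kind.

*(ii) Both ends lie in cores of one group.* The union $Z$ of this group was not merged, so it is not compact at time $\tau+\delta\le\tau+\nu(\tau)$. For each $v$ in its body, Claim 3(b) with $S=\{v\}$ then gives at least $\eta|Z|/2$ pairs of $\mathcal B_\tau$ in $Z\times\{v\}$. So $Z$ contains at least $|Z|^2/(4\gamma)$ pairs of $\mathcal B_\tau$. Groups are disjoint, so there are at most $4\gamma|\mathcal B_\tau|$ pairs of this kind.

*(iii) The ends lie in the cores of clusters $A$ and $B$ that share no group.* Then $A$ and $B$ are adjacent in $\Gamma_\tau$, and neither is tight. Call a compact cluster $X$ *rich* if the clusters within $\Gamma_\tau$-distance $R+1$ of $X$, and at $T_0$-distance more than $\tau+\delta$ from it, have total size at least $\gamma\,\mathrm{vol}_1(X)/2$.

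Say $\mathrm{vol}_1(A)\ge\mathrm{vol}_1(B)$. We have $\mathrm{vol}_R(A)>\gamma\,\mathrm{vol}_1(A)$, and every cluster is at $T_0$-distance more than $\tau+\delta$ from $A$ or from $B$. Hence $A$ or $B$ is rich.

A rich $X$ contains the first end of at most $|X|\mathrm{vol}_1(X)$ pairs of this kind. It also contains the first end of at least $(1-\eta)^2\gamma|X|\mathrm{vol}_1(X)/2\ge\gamma|X|\mathrm{vol}_1(X)/4$ pairs of $\mathcal Q_\tau$. Here we count only pairs of core points and use $3(R+1)+2\le r$. By symmetry there are at most $8\eta|\mathcal Q_\tau|$ pairs of this kind.

Adding the three bounds proves the claim.

*Claim 6:* $\|(T_0-H)_+\|_p\le6n^2+O(\|H-L\|_p)$.

Let $\Sigma_\delta(X)$ be the sum of the entries of $X$ that are at least $\delta$. A pair with $T_0-H=x\ge4\delta$ lies in at least $x/\delta-3\ge x/(4\delta)$ of the sets $\mathcal P_\tau$. A pair with $T_0-L=x$ lies in no $\mathcal Q_\tau$ if $x<\delta$, and in at most $x/\delta$ of them otherwise. The same holds for $H-L$ and the sets $\mathcal B_\tau$. Summing Claim 5 over $\tau$ therefore gives
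$$\Sigma_{4\delta}(T_0-H)\le48\eta\,\Sigma_\delta(T_0-L)+32\gamma\,\Sigma_\delta(H-L).$$

Add these inequalities over $\delta=1,2,4,\ldots$ with weights $w_1=1$ and $w_\delta=\delta^{p-1}-(\delta/2)^{p-1}$ for $\delta\ge2$. For $y\ge1$, the sum $\sum_{\delta\le y}w_\delta$ lies between $(y/2)^{p-1}$ and $y^{p-1}$. So the entries of $T_0-H$ that are at least $4$ have $p$-th powers summing to at most
$$8^p\big(6\eta\|(T_0-L)_+\|_p^p+4\gamma\|H-L\|_p^p\big).$$
The other entries are at most $3$. Since $8(6\eta)^{1/p}\le1/2$,
$$\|(T_0-H)_+\|_p\le3n^2+\tfrac12\big(\|(T_0-H)_+\|_p+\|H-L\|_p\big)+8(4\gamma)^{1/p}\|H-L\|_p.$$
Rearranging proves the claim.

By Claim 1, $H-L\le2\varepsilon$ and $|T_0-M|\le\varepsilon+(L-T_0)_++(T_0-H)_+$. Claims 1, 4 and 6 now give $\|T_0,M\|_p=O(\mathrm{opt})$.

Finally, all clusters merge once $G_t$ is complete. The groups change only after a merge or at a value of $H$, hence $O(n^2)$ times, and idle rounds can be skipped. Indeed, let $t_0$ be the current round, and let the union of a group first be compact at time $\theta$. The next round in which it passes the test in line 4 is the minimum, over $i$, of the first multiple of $2^i$ that is at least $\max\{t_0,\theta-2^i\}$. ∎

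### 3.2 Algorithm 2

Let $T_0$ be any ultrametric with positive distances. Its *clusters* are its $t$-classes for all $t\ge0$. Write $h(A)$ for the $T_0$-diameter of a cluster $A$.

A *mark* $(A,\lambda)$ consists of a cluster and a level. It *separates* the pairs with exactly one end in $A$, and applying it raises their distances to $\lambda$ wherever they are smaller. This preserves the ultrametric property. The *cost* of the mark is
$$c(A,\lambda)=\sum_{u\in A,\ w\notin A}(\lambda-T_0[u,w])_+^p.$$
If $T$ results from applying marks of total cost $C$, then
$$\|T,T_0\|_p^p\le2C.\tag{2}$$
A set of marks *covers* a matrix $X$ if every pair $e$ is separated by a mark of level at least $X_e$.

The *rank* of a cluster $A$ is $\lfloor\log_2|A|\rfloor$. A cluster is a *head* if no larger cluster containing it has the same rank. Singletons are heads, and each point lies in at most $\ell=1+\lfloor\log_2n\rfloor$ heads.

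Let $\mathcal S$ be a finite set of levels containing the entries of $\Lambda$. Take a variable $z_{A,\lambda}\ge0$ for each head $A$ and each $\lambda\in\mathcal S$, and put $y_A(\lambda)=\sum_{\lambda'\ge\lambda}z_{A,\lambda'}$. Our program is
$$\text{minimize }c(z)=\sum_{A,\lambda}c(A,\lambda)z_{A,\lambda}\quad\text{subject to}\quad\sum_{A\text{ separating }e}y_A(\Lambda_e)\ge1\ \text{ for all }e.\tag{3}$$

For heads $A\subseteq B$, let $[A,B]$ be the chain of heads between them, inclusive. Let $\lambda(A,B)$ be the largest $\lambda\in\mathcal S$ with $\sum_{A'\in[A,B]}y_{A'}(\lambda)\ge1/4$. The *reserve mark* of $A$ is $(A,\lambda)$ for the largest $\lambda\in\mathcal S$ with $y_A(\lambda)\ge1/(4\ell)$. In Fig. 2, a step is skipped if the level it needs does not exist.

> **Algorithm** *Mark-Covering*$(T_0,\Lambda)$
> 1. Solve (3).
> 2. Sample each mark $(A,\lambda)$ independently with probability $\min\{1,8z_{A,\lambda}\ln\ell\}$.
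> 3. **for** all heads $A\subseteq B$:
> 4. &emsp; **if** no sampled mark on $[A,B]$ has level at least $\lambda(A,B)$
> 5. &emsp;&emsp; **then** add the reserve mark of $A$.
> 6. Apply the sampled and the added marks to $T_0$.

**Fig. 2.** Algorithm 2

**Theorem 2.** *Algorithm 2 can be run in deterministic polynomial time so that it returns an ultrametric $T\ge\Lambda$ with the following properties:*

1. *$\|T,T_0\|_p^p\le27\cdot2^p(8\ln\ell+4)\,\|U,T_0\|_p^p$ for every ultrametric $U\ge\Lambda$.*
2. *If $T_0$ comes from Algorithm 1, then $\|T,M\|_p\le O((\log\log n)^{1/p})\,\|T_{\mathrm{OPT}},M\|_p$, where $T_{\mathrm{OPT}}$ is the best ultrametric that respects $\Lambda$.*

*Proof.* The cost of a set of marks counts a pair once for every mark that separates it. The main task is to show that this repetition is affordable.

*Claim 1:* Every ultrametric $U$ is covered by marks of total cost at most $9\cdot2^{p-1}\|U,T_0\|_p^p$.

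In the proof of this claim, an $s$-class always means an $s$-class of $U$. For each cluster $A$, take the least $s$ for which some $s$-class contains more than half of $A$, and pick a representative $\rho(A)\in A$ in that class. For every $s$, an $s$-class containing more than half of $A$ then contains $\rho(A)$. Call $A$ *$s$-pure* if some $s$-class contains at least two thirds of it.

We select clusters from the top down, starting with $[n]$. The *successors* of a selected non-singleton $P$ are the maximal $h(P)$-pure clusters properly contained in $P$. They partition $P$, and all are selected. For each successor $A$ of $P$, take the mark $(A,g_A)$ with $g_A=U[\rho(A),\rho(P)]$.

These marks cover $U$. Given $u\ne v$, follow the representatives from $u$ up to the smallest selected cluster containing both, and then down to $v$. Some step has $U$-length at least $U[u,v]$, and the mark of that step separates $u$ from $v$.

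To bound the cost, consider triples $(A,u,w)$ in which $A$ is a successor of some $P$, $u\in A$ and $w\notin A$. Each satisfies
$$(g_A-T_0[u,w])_+\le\big(g_A-\max\{h(P),T_0[u,w]\}\big)_++\big(h(P)-T_0[u,w]\big)_+.\tag{4}$$
We apply Lemma 1 to each of the two terms. Fix $0\le t\le s$ and a $t$-class $Z$ of $T_0$. Let $K$ be an $s$-class with the largest intersection with $Z$, and let $N_Z$ count the pairs in $Z$ with $U_e>s$. Then $N_Z\ge|Z|\,|Z\setminus K|$.

*The second term.* We count triples with $u,w\in Z$ and $h(P)>s$. Here $Z\subsetneq P$, so $A$ is the largest selected cluster containing $u$ but not $w$. Thus $(u,w)$ determines the triple.

If such a triple exists, then $Z$ lies in no successor of $P$. So $Z$ is not $h(P)$-pure, and hence not $s$-pure. This gives $|Z\setminus K|>|Z|/3$, and there are at most $|Z|^2\le3N_Z$ triples.

*The first term.* We count triples with $P\subseteq Z$, $w\in Z$ and $g_A>s$. For a selected $P\subseteq Z$, let $K_P$ be the $s$-class of $\rho(P)$. Let $f(P)$ be the sum of $|A|$ over all selected $A\subsetneq P$ with $g_A>s$. We show by induction that
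$$f(P)\le3|P\setminus K_P|.$$
This is clear for singletons. Otherwise each successor $A$ of $P$ is $s$-pure, since $h(P)\le s$, and so $|A\setminus K_A|\le|A|/3$.

- If $g_A\le s$, then $K_A=K_P$, and $A$ contributes $f(A)\le3|A\setminus K_P|$.
- If $g_A>s$, then $K_A$ and $K_P$ are disjoint, and $A$ contributes $|A|+f(A)\le2|A|\le3|A\setminus K_P|$.

This completes the induction. Next, $|P\setminus K_P|\le2|P\setminus K|$, because either $K=K_P$ or $K$ contains at most half of $P$. Summing over the maximal selected $P\subseteq Z$, we find at most $6|Z|\,|Z\setminus K|\le6N_Z$ triples.

The sum of $N_Z$ over all $Z$ counts the pairs with $T_0\le t$ and $U>s$. By Lemma 1, the $p$-th powers of the two terms in (4) sum to at most $6\|U,T_0\|_p^p$ and $3\|U,T_0\|_p^p$ respectively. The claim follows from $(x+y)^p\le2^{p-1}(x^p+y^p)$.

*Claim 2:* Every mark $(A,\lambda)$ can be replaced by marks of level $\lambda$ on heads, which separate all the pairs it separates and cost at most $3c(A,\lambda)$.

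Let $\hat A\supseteq A$ be the head of the same rank, so that $|\hat A|<2|A|$. Let $B_1,B_2,\ldots$ be the maximal clusters inside $\hat A\setminus A$. Each has smaller rank than $A$, and every cluster properly containing it contains $A$. So each $B_i$ is a head. We mark $\hat A$ and all the $B_i$, which separates every pair that $A$ separates.

A point $w\notin\hat A$ is equidistant from all points of $\hat A$. It occurs in $|\hat A|+|\hat A\setminus A|\le3|A|$ of the new cost terms, against $|A|$ old ones. The remaining new terms have $u\in B_i$ and $w\in\hat A\setminus B_i$. For these, $T_0[u,w]$ is at least the distance from $u$ to $A$. Each such $u$ has at most $2|A|$ new terms, against $|A|$ old ones. This proves the claim.

*Claim 3:* Any feasible $z$ can be rounded, in deterministic polynomial time, to marks that cover $\Lambda$ and cost at most $(8\ln\ell+4)\,c(z)$.

We first show that lines 2–5 always produce a cover. Fix a pair $e$, and call $y_A(\Lambda_e)$ the *weight* of $A$. The heads separating $e$ form two chains, one for each end. One of them, say $[\{u\},B]$, has weight at least $1/2$. Suppose no sampled mark on it has level at least $\Lambda_e$.

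If $A$ is on this chain and $[A,B]$ has weight at least $1/4$, then $\lambda(A,B)\ge\Lambda_e$, so line 5 is executed for $A$. The other heads form a top segment of the chain, of weight less than $1/4$. Hence line 5 is executed for some $A$ of weight at least $1/(4\ell)$. Its reserve mark separates $e$ and has level at least $\Lambda_e$.

The sampled marks have expected cost at most $8c(z)\ln\ell$. Each test in line 4 succeeds with probability at most $\exp(-2\ln\ell)=\ell^{-2}$, and each $A$ is the bottom of at most $\ell$ chains. The reserve mark of $A$ costs at most $4\ell\sum_\lambda c(A,\lambda)z_{A,\lambda}$, since $c(A,\cdot)$ is non-decreasing. So the added marks, counted with multiplicity, have expected cost at most $4c(z)$.

This expected total remains computable after any set of sampling decisions is fixed. The method of conditional expectations therefore removes the randomness.

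Now let $U\ge\Lambda$. Take the marks from Claims 1 and 2, round their levels down into $\mathcal S$, and discard those below $\min\mathcal S$. They form a solution of (3) of cost at most $27\cdot2^{p-1}\|U,T_0\|_p^p$. Claim 3 and (2) give part 1.

For part 2, take $U=T_{\mathrm{OPT}}$. By Lemma 2, both $\|T_0,M\|_p$ and $\|U,T_0\|_p$ are $O(\|U,M\|_p)$. The triangle inequality completes the proof. ∎

### 3.3 Algorithm 3

Under $L_{\text{relative}}$, splitting a set at distance $h$ incurs one cost proportional to $h$ and another proportional to $1/h$. Algorithm 3 finds a sparse cut and splits where these two costs roughly balance. See Fig. 3. The first call has $C=[n]$ and $h^*=\infty$.

> **Algorithm** *Sparsest-Cut-Splitting*$(C,h^*)$
> 1. **if** $|C|=1$ **then return**.
> 2. Find an $\alpha$-approximate sparsest cut $(C_1,C_2)$ of $C$, with capacities $1/M_e$ and demands $M_e$. Let $\mathrm{cap}$ and $\mathrm{dem}$ be the totals crossing it.
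> 3. $h\leftarrow\min\{h^*,\ 2^{\lfloor\log_2\sqrt{\mathrm{dem}/\mathrm{cap}}\rfloor}\}$.
> 4. Set $T_e\leftarrow h$ for all pairs crossing the cut.
> 5. Recurse on $(C_1,h)$ and $(C_2,h)$.

**Fig. 3.** Algorithm 3

**Theorem 3.** *Algorithm 3 returns an ultrametric $T$ with*
$$\|T,M\|_{\text{relative}}\le8\sqrt\alpha\,\|T_{\mathrm{OPT}},M\|_{\text{relative}}.$$
*With Theorem 1, this is a randomized polynomial time $O(\log^{1/4}n)$ approximation.*

*Proof.* The splitting distances do not increase down the recursion, so $T$ is an ultrametric. For a positive matrix $X$ put $E(X)=\sum_eX_e/M_e$ and $F(X)=\sum_eM_e/X_e$. Then
$$\tfrac12\big(E(X)+F(X)\big)\le\|X,M\|_{\text{relative}}\le E(X)+F(X).$$
Let $U=T_{\mathrm{OPT}}$ and $\theta=2\sqrt\alpha$.

*Claim 1:* $E(T)\le F(T)$.

In each call, $h\cdot\mathrm{cap}\le\mathrm{dem}/h$. Every pair crosses exactly one of the cuts, so summing over the calls proves the claim.

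*Claim 2:* $F(T)\le\theta\,\big(E(U)+F(U)\big)$.

Fix $t>0$ and a $t$-class $C$ of $T$ with $|C|\ge2$. It is the set of a call with $h\le t<h^*$, so the cut of that call has $\mathrm{dem}/\mathrm{cap}\le4t^2$. Hence every cut of $C$ has demand at most $\theta^2t^2$ times its capacity. Summing over the parts, the same holds for the pairs separated by any partition of $C$.

Partition each such $C$ by the $\theta t$-classes of $U$. This gives
$$\sum_{e:\ T_e\le t<U_e/\theta}\frac{M_e}{t^2}\ \le\ \theta^2\sum_{e:\ T_e\le t<U_e/\theta}\frac1{M_e}.$$
Integrate over $t>0$. The left side becomes $\sum_eM_e(1/T_e-\theta/U_e)_+\ge F(T)-\theta F(U)$, and the right side becomes at most $\theta E(U)$. This proves the claim.

Together the claims give $\|T,M\|_{\text{relative}}\le2F(T)\le4\theta\,\|U,M\|_{\text{relative}}$. ∎

A quadratic relation with cut problems also holds in the other direction. In Multicut, one removes edges of minimum total cost so as to disconnect $k$ given demand pairs. A *$(7/8,b)$-bicriteria approximation* disconnects at least $7k/8$ of them at no more than $b$ times that cost. Chawla *et al.* [16] proved that, under the Unique Games Conjecture, this is NP-hard for every constant $b$.

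**Theorem 4.** *A $\beta$-approximation under $L_{\text{relative}}$ yields a $(7/8,128\beta^2)$-bicriteria approximation for Multicut. Hence, under the Unique Games Conjecture, every constant factor is NP-hard.*

*Proof.* Take an instance with positive integer edge costs $w_e$ of total $W$, and with optimum $c\ge1$. By subdividing edges, assume that no demand pair is an edge. In this proof we sum over unordered pairs, which halves the objective.

Let $N=n^2(k+W^2)$. Set $M_e=1/(Nw_e)$ on edges, $M_e=N$ on demand pairs, and $M_e=1$ elsewhere. The problem is invariant under scaling, so denominators can be cleared.

Put $t=\sqrt{k/c}$. Consider the ultrametric with distance $t$ between the components of an optimal multicut and $t/W$ inside them. The ratios $T_e/M_e$ on edges sum to at most $N(ct+t)\le2N\sqrt{kc}$. The ratios $M_e/T_e$ on demand pairs sum to $N\sqrt{kc}$. Every other ratio is at most $t+W/t\le k+W^2$. So the optimum is at most $4N\sqrt{kc}$.

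With $Q=4\beta\sqrt{kc}$, a $\beta$-approximate $T$ therefore satisfies
$$\sum_{\text{edges}}w_eT_e\le Q,\qquad\sum_{\text{demands}}1/T_e\le Q.$$
Let $s=k/(8Q)$. The $s$-classes of $T$ keep at most $Qs=k/8$ demand pairs together, and they cut edges of cost at most $Q/s=128\beta^2c$. We try all of the at most $n$ partitions defined by $T$. ∎

## 4 Extension to Additive Trees

The reduction of [6] fixes all distances from one point $a$. Doing so can shorten other distances and thus violate $\Lambda$. We use the same transformation, but also let each leaf edge be lengthened. The extra lengths are chosen together with the marks.

For a vector $b\ge0$, let $b^\oplus$ be the matrix with entries $b_u+b_v$. Then $\|b^\oplus\|_p\le2(n\sum_ub_u^p)^{1/p}$.

**Theorem 5.** *An additive metric $T\ge\Lambda$ with*
$$\|T,M\|_p\le O((\log\log n)^{1/p})\,\|T_{\mathrm{OPT}},M\|_p$$
*can be found in deterministic polynomial time. Here $T_{\mathrm{OPT}}$ is the best additive metric that respects $\Lambda$.*

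*Proof.* Write $d=T_{\mathrm{OPT}}$ and $\mathrm{opt}=\|d,M\|_p$. If $M$ is feasible, we return it. Otherwise it violates a lower bound or the four-point condition by at least $1$, so $\mathrm{opt}\ge1/4$.

For a point $a$, put $b^*_u=|d[a,u]-M[a,u]|$. By averaging, some $a$ has $n\sum_u(b_u^*)^p\le\mathrm{opt}^p$. We try every $a$, keep the best output, and analyze this choice. Define
$$\mu=\max_uM[a,u],\qquad q_u=\mu-M[a,u],\qquad J[u,v]=2\max\{q_u,q_v\},$$
and let $M'=M+q^\oplus$ and $\Lambda'=\Lambda+q^\oplus$. The matrix $J$ is an ultrametric.

*Claim 1:* If $T'\ge J$ is an ultrametric and $b\ge0$, then $T'-q^\oplus+b^\oplus$ is additive.

In the rooted tree of $T'$, the edge at leaf $u$ has length $\min_{v\ne u}T'[u,v]/2\ge q_u$. Add $b_u-q_u$ to this length.

*Claim 2:* Some ultrametric $U\ge J$ has $\|U,M'\|_p\le3\,\mathrm{opt}$ and $U+(b^*)^\oplus\ge\Lambda'$.

Let
$$U[u,v]=\max\{2\mu+d[u,v]-d[a,u]-d[a,v],\ J[u,v]\}.$$
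The first expression obeys the ultrametric inequality, by the four-point condition applied with $a$. So $U$ is an ultrametric.

Subtract $q_u+q_v$ from both expressions. The first is then within $b_u^*+b_v^*$ of $d[u,v]$. The second becomes $|M[a,u]-M[a,v]|\le d[u,v]+b_u^*+b_v^*$. Hence $|U-q^\oplus-d|\le(b^*)^\oplus$, and both assertions follow.

Run Algorithm 1 on $M'$, and let $T_0$ be the maximum of its output and $J$. Since $U\ge J$, taking this maximum moves no entry away from $U$. By Lemma 2, both $\|T_0,U\|_p$ and $\|T_0,M'\|_p$ are $O(\mathrm{opt})$.

Let $\mathcal G$ consist of the numbers $2^i/n^2$ for $i\ge0$, up to the first that is at least $\max_e\Lambda'_e$. Let $\mathcal S=\{\Lambda'_e-\beta-\beta':e\text{ a pair},\ \beta,\beta'\in\mathcal G\}$. Take the mark variables $z$ of Section 3.2 for $T_0$ and $\mathcal S$. Add variables $x_{u,\beta}\ge0$ with $\sum_{\beta\in\mathcal G}x_{u,\beta}=1$, and put $\bar x_u(\beta)=\sum_{\beta'>\beta}x_{u,\beta'}$. We minimize
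$$c(z)+n\sum_{u,\beta}\beta^px_{u,\beta}$$
subject to the following constraint, for all $e=(u,v)$ and $\beta,\beta'\in\mathcal G$:
$$\bar x_u(\beta)+\bar x_v(\beta')+\sum_{A\text{ separating }e}y_A(\Lambda'_e-\beta-\beta')\ge1.\tag{5}$$

*Claim 3:* The value of this program is at most $(O(\mathrm{opt}))^p$.

Round $b_u^*$ up to $b_u\in\mathcal G$, taking the largest element if none is large enough. Then $U+b^\oplus\ge\Lambda'$. Also $b_u\le2b_u^*+1/n^2$, so $(n\sum_ub_u^p)^{1/p}\le2\,\mathrm{opt}+1\le6\,\mathrm{opt}$.

Set $x_{u,b_u}=1$. Take the marks covering $U$ from Claims 1 and 2 of Theorem 2, with their levels rounded down into $\mathcal S$. If $b_u>\beta$ or $b_v>\beta'$, then (5) holds through its first two terms. Otherwise $U_e\ge\Lambda'_e-\beta-\beta'$, and (5) holds through the marks. The marks cost at most $27\cdot2^{p-1}\|U,T_0\|_p^p$, which proves the claim.

Given an optimal solution, let $\hat b_u$ be the least $\beta\in\mathcal G$ with $\bar x_u(\beta)\le1/4$. Then $\hat b_u^p\le4\sum_\beta\beta^px_{u,\beta}$, so $\|\hat b^\oplus\|_p=O(\mathrm{opt})$.

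By (5), the vector $2z$ is feasible for (3) with the lower bounds $\Lambda'-\hat b^\oplus$. Claim 3 of Theorem 2 holds for arbitrary real bounds. Together with (2), it gives an ultrametric $T'\ge T_0\ge J$ such that
$$T'\ge\Lambda'-\hat b^\oplus,\qquad\|T',T_0\|_p\le O((\log\log n)^{1/p})\,\mathrm{opt}.$$

We output $T=T'-q^\oplus+\hat b^\oplus$. It is additive by Claim 1, it satisfies $T\ge\Lambda$, and
$$\|T,M\|_p\le\|T',T_0\|_p+\|T_0,M'\|_p+\|\hat b^\oplus\|_p\le O((\log\log n)^{1/p})\,\mathrm{opt}.\qquad∎$$

## 5 Conclusions and Further Work

We have fitted ultrametrics and additive trees under arbitrary lower bounds within a factor $O((\log\log n)^{1/p})$. The only non-constant loss comes from rounding the covering program (3). We do not know whether a constant factor is achievable, even for non-contracting ultrametrics under $L_1$.

Under $L_{\text{relative}}$, our factor is, up to a constant, the square root of the factor for Sparsest Cut, so any progress on that problem carries over. It remains open whether additive trees can be fitted equally well under this objective.

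## References

1. Harb, B., Kannan, S., McGregor, A.: Approximating the best-fit tree under $L_p$ norms. In: APPROX-RANDOM (2005)
2. Ma, B., Wang, L., Zhang, L.: Fitting distances by tree metrics with increment error. J. Comb. Optim. **3** (1999) 213–225
3. Ailon, N., Charikar, M.: Fitting tree metrics: Hierarchical clustering and phylogeny. SIAM J. Comput. **40** (2011) 1275–1291
4. Cohen-Addad, V., Das, D., Kipouridis, E., Parotsidis, N., Thorup, M.: Fitting distances by tree metrics minimizing the total error within a constant factor. In: FOCS (2021)
5. An, H.-C., Kao, M.-J., Lee, C., Lee, M.-T.: Handling LP-based rounding for hierarchical clustering and fitting distances by ultrametrics. In: FOCS (2025)
6. Agarwala, R., Bafna, V., Farach, M., Paterson, M., Thorup, M.: On the approximability of numerical taxonomy (fitting distances by tree metrics). SIAM J. Comput. **28** (1999) 1073–1085
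7. Di Summa, M., Pritchard, D., Sanità, L.: Finding the closest ultrametric. Discrete Appl. Math. **180** (2015) 70–80
8. Abraham, I., Bartal, Y., Neiman, O.: Embedding metrics into ultrametrics and graphs into spanning trees with constant average distortion. In: SODA (2007)
9. Garg, N., Vazirani, V.V., Yannakakis, M.: Approximate max-flow min-(multi)cut theorems and their applications. SIAM J. Comput. **25** (1996) 235–251
10. John, F., Nirenberg, L.: On functions of bounded mean oscillation. Comm. Pure Appl. Math. **14** (1961) 415–426
11. Varadarajan, K.: Weighted geometric set cover via quasi-uniform sampling. In: STOC (2010)
12. Chan, T.M., Grant, E., Könemann, J., Sharpe, M.: Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. In: SODA (2012)
13. Dasgupta, S.: A cost function for similarity-based hierarchical clustering. In: STOC (2016)
14. Charikar, M., Chatziafratis, V.: Approximate hierarchical clustering via sparsest cut and spreading metrics. In: SODA (2017)
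15. Chang, A., Naor, A., Ren, K.: Optimal rounding for Sparsest Cut. In: STOC (2025). Full version: Random zero sets with local growth guarantees, arXiv:2410.21931
16. Chawla, S., Krauthgamer, R., Kumar, R., Rabani, Y., Sivakumar, D.: On the hardness of approximating Multicut and Sparsest-Cut. Comput. Complexity **15** (2006) 94–114
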